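\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\der}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp bounds on correlation-induced oscillations\\ in a single neural population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment equations of Buice, Cowan and Chow (BCC) and of Bressloff couple the mean activity $\nu$ of $N$ neurons to a correlation variable $C$. Touboul and Ermentrout conjectured that the one-population BCC equations with a positive activation function have no acceptable cycle, that is, no periodic orbit with $\nu>0$ and $C>0$. We disprove this conjecture and determine what remains of it. Every positive sigmoid produces an acceptable cycle for a suitable weight and input once the relaxation rate $\alpha$ is large compared with $N$. For the logistic function this happens if and only if $\alpha>(1+1/\sqrt3)N$. For the usual sigmoids the conjecture holds when $N/\alpha$ is large. However, for any fixed $\alpha$ we construct a single smooth sigmoid for which suitable weights and inputs give arbitrarily many stable cycles at every $N$. We also prove that every acceptable cycle of the BCC model, or of the excitatory Bressloff model, satisfies $\max C/\nu^2>16$ and has period larger than $32\pi N\min\nu/\alpha$. Both constants are optimal. These bounds follow from a Riccati identity for scalar mean--variance equations, which bounds the period from below in terms of the noise alone, whatever the drift.
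\end{abstract}

\section*{Introduction}

The activity of a large population of neurons is commonly summarized by a firing rate obeying the Wilson and Cowan (WC) equation \cite{wc}. For one population this is a scalar equation, and it cannot oscillate. Rhythms require a further variable, such as an inhibitory population or a refractory state \cite{pdd22}. In a finite network, fluctuations supply such a variable. Starting from master equations, Buice, Cowan and Chow \cite{bcc} (BCC) and Bressloff \cite{bressloff} obtained closed systems in which the mean activity interacts with a second-order statistic. For one population these systems are planar, so their dimension no longer excludes cycles.

Touboul and Ermentrout \cite{te} studied the behaviors that this coupling adds to WC dynamics. They proved that for one population the limiting equations, in which $1/N$ is set to zero, have neither cycles nor stable fixed points with positive correlations. For finite $N$ they found a Hopf bifurcation in the BCC model, but with an activation function that takes negative values. Their numerical continuations of this bifurcation never reached a positive sigmoid, and they conjectured that positive activation functions admit no acceptable oscillation \cite[Section 3.1.2]{te}. To our knowledge the conjecture has remained open.

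Related work has documented several artifacts of moment closures. Schnoerr, Sanguinetti and Grima \cite{ssg} list the absence of sustained oscillations among the conditions for a closure to be valid. They observe numerically that it can fail for chemical systems whose rate equations already oscillate. Painchaud, Desrosiers and Doyon \cite{pdd24} exhibit diverging variances in a refractory version of the neural equations and propose another closure. These studies do not say when a closure oscillates although the underlying rate equation is scalar, nor how small or how fast such an oscillation can be. The classical lower bound on periods is that of Yorke \cite{yorke}, $T\geq 2\pi/L$, where $L$ is the Lipschitz constant of the vector field; see \cite{pg} for computational refinements. Since that constant does not vanish with $1/N$, Yorke's bound does not show that oscillations must slow down in large networks.

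We introduce the models in Section~\ref{sec:models}. In Section~\ref{sec:bounds} we prove lower bounds on the correlations and on the period of any cycle with positive activity and correlations, in the BCC model and in the excitatory Bressloff model. In Section~\ref{sec:given} we fix the activation function. We disprove the conjecture, find the exact threshold at which it fails for the logistic function, and prove it for large networks under two shape conditions on the sigmoid. In Section~\ref{sec:sharp} we construct a sigmoid with stable cycles at every network size, and show that the constants of Section~\ref{sec:bounds} cannot be improved.

\section{One-population moment equations}\label{sec:models}

\subsection{The BCC and Bressloff models}

We consider $N\geq1$ neurons with relaxation rate $\alpha>0$, synaptic weight $w$ and constant input $I$. By a \emph{sigmoid} we mean a bounded $C^\infty$ function $f$ with $f>0$ and $f'>0$ that has a single inflection point $s_0$: $f''>0$ on $(-\infty,s_0)$ and $f''<0$ on $(s_0,\infty)$. With $s=w\nu+I$, the equations studied in \cite{te} are
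\begin{equation}\label{eq:model}
\begin{cases}
\der{\nu}{t}=-\alpha\nu+f(s)+\frac12w^2f''(s)\,C,\\[2pt]
\der{C}{t}=2\big(-\alpha+wf'(s)\big)C+\frac1N D(\nu),
\end{cases}
\end{equation}
where $D=2wf'(s)\nu$ in the BCC model and $D=\alpha\nu+f(s)$ in the Bressloff model. The variable $C$ is the normal ordered cumulant in the first case and the variance in the second.

A \emph{cycle} is a nonconstant periodic orbit. It is \emph{acceptable} if $\nu>0$ and $C>0$ along it, and \emph{stable} if it is orbitally asymptotically stable. The BCC model with $w\leq0$ has no acceptable cycle, because $C$ decreases strictly in the positive quadrant. We therefore assume $w>0$ throughout. This is a restriction only for the Bressloff model.

\subsection{A common reduced form}

We measure time in units of $1/\alpha$ and set
\[
x=N\nu,\quad c=N^2C,\quad \Lambda=\frac N\alpha,\quad \lambda=\frac wN,\quad G(x)=\Lambda f(\lambda x+I).
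\]
Both models become
\begin{equation}\label{eq:general}
\der xt=F(x)+\tfrac12F''(x)\,c,\qquad \der ct=2F'(x)\,c+2a(x),
\end{equation}
with $F=G-x$, and with $a=xG'$ (BCC) or $a=(x+G)/2$ (Bressloff). For general $F$ and $a$, system \eqref{eq:general} is a second-order approximation of a scalar process with drift $F$ and noise amplitude $\sqrt{2a}$. We write
\[
\delta=-F',\qquad k=\delta'=-F'',
\]
so that the vector field is $\big(F-kc/2,\;2(a-\delta c)\big)$. Its Jacobian matrix $\mathcal J$ satisfies
\begin{equation}\label{eq:jac}
\tr\mathcal J=-3\delta-\tfrac12k'c,\qquad
\det\mathcal J=k(a'-kc)-4\delta^2-2\delta\tr\mathcal J.
\end{equation}

\section{Lower bounds on the correlations and on the period}\label{sec:bounds}

In the first two parts of this section, $F$ and $a$ are arbitrary smooth functions on an open interval, with $a>0$. We consider a cycle $\Gamma$ of \eqref{eq:general} in $\{c>0\}$, with least period $T$ and projection $[x_L,x_R]$ on the $x$-axis. We have $x_L<x_R$, since otherwise $c$ would solve a scalar autonomous equation.

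\subsection{The shape of a cycle}

\begin{lemma}\label{lem:shape}
The function $k$ does not vanish on $[x_L,x_R]$. If $k>0$, then:

i) $\Gamma$ is the union of the graphs of two continuous functions $c_-\leq c_+$, which are smooth on $(x_L,x_R)$ and coincide only at the endpoints. The speeds $v_-=F-kc_-/2$ and $v_+=kc_+/2-F$ are positive on $(x_L,x_R)$.

ii) We have $\delta c_\pm>a$ at $x_L$ and $\delta c_\pm<a$ at $x_R$.

iii) We have $\delta>0$ and $F>0$ on $[x_L,x_R]$.
\end{lemma}

\begin{proof}
If $k(\bar x)=0$, the horizontal velocity is constant on the line $x=\bar x$. The line is then invariant, or it is crossed transversally in one direction only. In neither case can it meet $\Gamma$.

Assume $k>0$. Where $\der xt=0$ on $\Gamma$, we have $\der ct\neq0$ and
\begin{equation}\label{eq:turn}
\frac{\mathrm d^2x}{\mathrm dt^2}=-\frac k2\,\der ct\neq0.
\end{equation}
These turning points are thus finitely many nondegenerate extrema of $x(t)$. They lie on distinct vertical lines, because the horizontal velocity is strictly decreasing in $c$. Consider any other vertical line that meets $\Gamma$. Since $\Gamma$ is a Jordan curve, the directions of the crossings alternate along the line. But all rightward crossings lie below all leftward ones, so there are exactly two crossings. Their number would change by two at the abscissa of a turning point in $(x_L,x_R)$. There is therefore no such point, and i) follows.

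Assertion ii) is the sign of \eqref{eq:turn} at the minimum and at the maximum of $x$. It gives $\delta(x_L)>0$, and $\delta$ is increasing. Finally $F\geq kc_-/2>0$.
\end{proof}

The case $k<0$ reduces to $k>0$ by the reflection $x\mapsto-x$. This replaces $F(x)$ and $a(x)$ by $-F(-x)$ and $a(-x)$, and preserves the form of \eqref{eq:general}.

\begin{lemma}\label{lem:lienard}
Where $k>0$, the coordinate $\xi=\int\mathrm dx/k$ turns \eqref{eq:general} into the Li\'enard equation
\begin{equation}\label{eq:lienard}
\frac{\mathrm d^2\xi}{\mathrm dt^2}+\varphi\,\der\xi t+\gamma=0,\qquad
\varphi=3\delta+\frac{k'}{k}F,\quad \gamma=a-\frac{2\delta F}{k}.
\end{equation}
If $k>0$ along $\Gamma$, then $\varphi$ vanishes at some $x_\varphi\in[x_L,x_R]$, and $k'(x_\varphi)<0$.
\end{lemma}

\begin{proof}
Put $y=\der\xi t=F/k-c/2$. Then
\[
\der yt=-\Big(\delta+\frac{k'}kF\Big)y-a+\delta\Big(\frac{2F}k-2y\Big),
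\]
which is \eqref{eq:lienard}. Multiplying by $y$ and integrating over a period gives $\int_0^T\varphi y^2\dd t=0$, so $\varphi$ has a zero. The sign of $k'$ there follows from Lemma~\ref{lem:shape} iii).
\end{proof}

\subsection{A bound that does not depend on the drift}

\begin{theorem}\label{thm:general}
Let $\Gamma$ be a cycle of \eqref{eq:general} in $\{c>0\}$, with $a>0$.

i) At some $x_*\in(x_L,x_R)$ we have $F''a'<0$ and $\frac12(c_-+c_+)\geq16\,(a/a')^2$.

ii) The period satisfies
\[
T\,\max_{[x_L,x_R]}\frac{a'^2}{a}>32\pi.
\]
\end{theorem}

\begin{proof}
Both assertions are invariant under reflection, so we assume $k>0$. The idea is to follow the two branches of $\Gamma$ together, keeping their abscissas equal. Define
\[
\tau(x)=\int_{x_L}^x\Big(\frac1{v_-}+\frac1{v_+}\Big)\dd x.
\]
This maps $(x_L,x_R)$ onto $(0,T)$, and a dot will denote $\mathrm d/\mathrm d\tau$. Set
\[
S=c_++c_-,\quad Y=c_+-c_-,\quad \sigma=\frac{v_--v_+}{v_-+v_+}\in(-1,1),\quad Z=\frac{\delta S-2a}{Y}.
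\]
By Lemma~\ref{lem:shape} ii), $Z\to+\infty$ as $\tau\to0$ and $Z\to-\infty$ as $\tau\to T$.

We have $v_-+v_+=kY/2$ and $2(\delta c_\pm-a)=(Z\pm\delta)Y$. Hence
\begin{equation}\label{eq:dots}
\dot x=\frac{(1-\sigma^2)kY}{8},\qquad
\dot c_\pm=\frac{1\pm\sigma}{2}\,(\delta\pm Z)\,Y.
\end{equation}
As a function of $(x,c_+,c_-)$, the quantity $Z$ has partial derivatives $(kS-2a')/Y$, $(\delta-Z)/Y$ and $(\delta+Z)/Y$. We obtain the Riccati identity
\begin{equation}\label{eq:riccati}
\dot Z+Z^2=\delta^2-\frac{1-\sigma^2}{8}\,k\,(2a'-kS).
\end{equation}
We will combine it with the elementary inequality $k(2a'-kS)\leq a'^2/S$.

\emph{i)} Let $x_*$ be the first zero of $Z$. There $\dot Z\leq0$ and $\delta=2a/S$. By \eqref{eq:riccati}, $kS<2a'$, so $a'>0$, and
\[
\frac{32a^2}{S^2}=8\delta^2\leq k(2a'-kS)\leq\frac{a'^2}{S}.
\]
This proves i). Since $F<kc_+/2<kS/2$, we also obtain, for later use,
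\begin{equation}\label{eq:star}
F<a',\qquad 4\delta^2<ka',\qquad \delta\leq\frac{a'^2}{16a},\qquad k<\frac{a'^3}{16a^2}\qquad\text{at }x_*.
\end{equation}

\emph{ii)} Let $b=\max a'^2/(32a)$, which is positive by i). Put $\eta=Y/S\in(0,1)$ and $p=2a/S>0$, so that $\eta Z=\delta-p$. From \eqref{eq:riccati} and \eqref{eq:dots} we get
\begin{align*}
\dot Z+Z^2&\geq\delta^2-2bp(1-\sigma^2),\\
\dot\eta&=\frac{(1-\eta)\dot c_+-(1+\eta)\dot c_-}{S}
=\eta\,(Z-\eta\delta+\sigma p)=(1-\eta^2)\delta-(1-\eta\sigma)p.
\end{align*}
We now correct $Z$ by a bounded term:
\[
W=Z-b\,\psi(\eta),\qquad \psi(\eta)=\frac{2\eta}{3}+\frac{\eta^3}{9}.
\]
Substituting $Z=(\delta-p)/\eta$ in the cross term of $W^2$ gives
\[
\dot W+W^2\geq\delta^2-b\,\delta A+b\,pB+b^2\psi^2,
\]
where
\begin{align*}
A&=(1-\eta^2)\psi'+\frac{2\psi}\eta=2-\frac{\eta^2}9-\frac{\eta^4}3,\\
B&=\psi'+\frac{2\psi}{\eta}-2+2\sigma^2-\eta\sigma\psi'
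=\frac{5\eta^2}{9}+2\sigma^2-\eta\sigma\psi'.
\end{align*}
We have $0<A<2$. Since $0<\psi'<1$, we also have $B\geq5\eta^2/9-\eta^2/8>0$. Therefore $\dot W+W^2>-b^2$. As in Sturm's comparison theorem, this means that
\[
\der{}{\tau}\arctan(W/b)>-b.
\]
This angle goes from $\pi/2$ to $-\pi/2$ on $(0,T)$, so $bT>\pi$.
\end{proof}

If the noise amplitude $\sqrt{2a}$ has Lipschitz constant $L$, assertion ii) gives $TL>16\pi$. This has the form of Yorke's inequality, but the drift does not appear in it. In particular constant noise allows no cycle. That special case can also be seen directly, because \eqref{eq:general} is then a gradient system in $(x,\sqrt c)$, a structure familiar from Gaussian variational inference \cite{lambert}.

\subsection{Application to the neural models}

\begin{theorem}\label{thm:bounds}
Let $f$ be a sigmoid. Every acceptable cycle $\Gamma$ of the BCC model, or of the Bressloff model with $w>0$, satisfies, in the original variables of \eqref{eq:model},
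\[
\max_\Gamma\frac{C}{\nu^2}>16,\qquad
T>\frac{32\pi N}{\alpha}\min_\Gamma\nu,\qquad
\min_\Gamma\nu>\frac{f(s_0)}{\alpha}-\frac{17}{16N}.
\]
Moreover $s>s_0$ along $\Gamma$.
\end{theorem}

\begin{proof}
In both models $a>0$ for $x>0$. We have $a'=G'+xG''$ in the BCC model and $a'=(1+G')/2$ in the Bressloff model. If $G''>0$ along $\Gamma$, then $a'>0$, which contradicts Theorem~\ref{thm:general} i). Hence $k>0$, that is, $s>s_0$.

Lemma~\ref{lem:shape} iii) now gives $G'<1$ and $G>x$. In the BCC model $a'<G'=a/x<1$, and in the Bressloff model $a'<1<a/x$. In both cases,
\begin{equation}\label{eq:aprime}
a'<\min(1,a/x)\qquad\text{on }[x_L,x_R].
\end{equation}
Since $a'(x_*)>0$, Theorem~\ref{thm:general} i) gives $c_+(x_*)>16x_*^2$.

For the period, note that $k(2a'-kS)<0$ wherever $a'\leq0$. The proof of Theorem~\ref{thm:general} ii) therefore remains valid with $b=\max\,(a'_+)^2/(32a)$, where $a'_+=\max(a',0)$. By \eqref{eq:aprime} this number is less than $1/(32x_L)$, so the reduced period exceeds $32\pi x_L$.

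Finally, \eqref{eq:star} and \eqref{eq:aprime} give
\begin{equation}\label{eq:star2}
F<1,\qquad \delta<\frac1{16x},\qquad k<\frac1{16x^2}\qquad\text{at }x_*.
\end{equation}
Since $\delta$ is increasing, $F(x_L)\leq F(x_*)+x_*\delta(x_*)<17/16$. Hence $x_L=G(x_L)-F(x_L)>\Lambda f(s_0)-17/16$.
\end{proof}

On any such cycle the standard deviation thus exceeds four times the mean at some moment. For fixed $f$ and $\alpha$, the period grows at least linearly with $N$, uniformly in $w$ and $I$.

\section{Oscillations for a given activation function}\label{sec:given}

\subsection{Every sigmoid can oscillate}

The Hopf point of \cite{te} lies at $\nu=C=0$, with $f(I)=0$ and $\alpha=wf'(I)$. When $f(I)>0$ and $f''(I)<0$, the relation $\alpha=wf'(I)$ still produces a fixed point on the axis $\nu=0$, now with $C>0$. We move this point into the positive quadrant.

\begin{theorem}\label{thm:exist}
Let $f$ be a sigmoid. If $N/\alpha$ is sufficiently small, the BCC model has an acceptable cycle for some $w>0$ and $I$. If $f'''$ changes sign at a point $s_1>s_0$, it suffices that $\alpha>2Nf(s_1)$.
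\end{theorem}

\begin{proof}
We use $s>s_0$ and $d\in[0,1)$ as parameters. Set
\begin{gather*}
\lambda=\frac{1-d}{\Lambda f'(s)},\qquad K=\Lambda\lambda^2|f''(s)|,\\
(x_e,c_e)=\frac{2\Lambda f(s)}{2d+K(1-d)}\,(d,\;1-d),\qquad I=s-\lambda x_e.
\end{gather*}
At $x_e$ we have $\delta=d$, $k=K$, $F=Kc_e/2$ and $a=dc_e$. So $(x_e,c_e)$ is a fixed point. It depends smoothly on $(s,d)$ and lies in the positive quadrant when $d>0$. At $d=0$, formula \eqref{eq:jac} gives
\begin{equation}\label{eq:d0}
\tr\mathcal J=\frac{f\,f'''}{f'\,|f''|},\qquad
\det\mathcal J=\frac{|f''|}{\Lambda f'^2}\,(1-2\Lambda f),
\end{equation}
all functions being evaluated at $s$.

We claim that there is a compact interval $J\subset(s_0,\infty)$ on which $(\tr\mathcal J)^2<4\det\mathcal J$, and at whose endpoints the traces have opposite signs. The function $f'''$ is negative somewhere in $(s_0,\infty)$, because $f''(s_0)=0$. It is also positive somewhere, since otherwise $f'$ would become negative. Take for $J$ the segment joining two such points. As $\Lambda\to0$ the determinant tends to infinity uniformly on $J$, while the trace is unchanged. Under the second hypothesis of the theorem, a short interval around $s_1$ has the required properties.

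These properties persist for a small $d>0$, which we fix. For $s\in J$ the eigenvalues have imaginary parts $\pm\Omega(s)$, with $\Omega(s)>0$. The return map on the horizontal half-line issued from the fixed point is therefore defined at small distances $r$. It is continuous in $s$ and equals
\[
r\exp\big(\pi\tr\mathcal J/\Omega(s)\big)+O(r^2),
\]
uniformly on $J$. For a fixed small $r$, it exceeds $r$ at one endpoint of $J$ and is less than $r$ at the other. It equals $r$ at some intermediate $s$. This gives a cycle, which is acceptable if $r$ is small enough.
\end{proof}

The conjecture of \cite{te} therefore fails for every sigmoid and every $N$. Note that $\alpha$ cannot be removed by rescaling time alone, since this also rescales $f$.

\subsection{The exact threshold for the logistic function}

\begin{theorem}\label{thm:logistic}
Let $f(s)=1/(1+e^{-s})$. The BCC model has an acceptable cycle for some $w$ and $I$ if and only if
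\[
\alpha>\Big(1+\frac1{\sqrt3}\Big)N.
\]
If $\alpha>(2+4/\sqrt3)N$, it has a stable acceptable cycle for some $w$ and $I$.
\end{theorem}

\begin{proof}
Put $\rho=\tanh(s/2)=2f(s)-1$ and $P=\Lambda\lambda/4$. Then
\begin{equation}\label{eq:logistic}
\begin{gathered}
\lambda G=2P(1+\rho),\qquad G'=1-\delta=P(1-\rho^2),\\
k=\lambda\rho\,G',\qquad \frac{k'}{k}=\lambda\,\frac{1-3\rho^2}{2\rho}.
\end{gathered}
\end{equation}
The function $f'''$ changes sign at the point $s_1>0$ where $\rho=\rho_1:=1/\sqrt3$, that is, where $\cosh s_1=2$. Sufficiency follows from Theorem~\ref{thm:exist}, and the assertion on stability is proved in Appendix~\ref{app:lyapunov}.

Conversely, suppose that there is an acceptable cycle. Along it $\rho>0$, by Theorem~\ref{thm:bounds}. We must show that $\Lambda<\Lambda_c:=1/(1+\rho_1)=0.633\ldots$ It is enough to find a point of $[x_L,x_R]$ at which
\begin{equation}\label{eq:goal}
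\rho\geq\rho_1\qquad\text{and}\qquad 2F+\frac xG<1.
\end{equation}
Indeed $1-x/G=F/G$ and $F>0$, so \eqref{eq:goal} gives $\Lambda(1+\rho_1)\leq2G<1$.

If $P<1/2$, then \eqref{eq:star} gives $4(1-P)^2\leq4\delta^2<kG'<\lambda P^2$ at $x_*$. Hence $\Lambda<P^3/(1-P)^2<1/2$. We may thus assume $P\geq1/2$.

By Lemma~\ref{lem:shape} ii), the function $\delta c_+-a$ has a largest zero $x_T\in(x_L,x_R)$, and it is negative to the right of $x_T$. At $x_T$ we have $c_+'=0$, so $kc_+\leq a'$, that is, $ka\leq\delta a'$. Since $a=xG'$ and $G'+\delta=1$, this reads $kx\leq\delta G'$, or
\begin{equation}\label{eq:A}
\lambda x\rho\leq\delta\qquad\text{at }x_T.
\end{equation}
On $[x_T,x_R]$ we have $2\delta F\leq\delta kc_+\leq ka$, and at each point one of these inequalities is strict. Thus
\begin{equation}\label{eq:B}
2\delta F<\lambda x\rho\,G'^2\qquad\text{on }[x_T,x_R].
\end{equation}
By Lemma~\ref{lem:lienard} and \eqref{eq:logistic}, we also know that $\rho>\rho_1$ at $x_\varphi$. We distinguish three cases.

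\emph{Case 1: $\rho\geq\rho_1$ at $x_T$.} At this point \eqref{eq:A} and \eqref{eq:B} give $2F<G'^2$. Since $P\geq1/2$,
\[
2P\rho(1+\rho)(1+G')\geq\tfrac12\rho(3-\rho^2)(1+\rho)\geq\tfrac49(1+\sqrt3)>1.
\]
Hence
\[
\frac xG\leq\frac{\delta}{2P\rho(1+\rho)}<\delta(1+G')=1-G'^2,
\]
and \eqref{eq:goal} holds.

\emph{Case 2: $\rho<\rho_1$ at $x_T$ and $P\leq6/5$.} We work at $x_\varphi$, which lies to the right of $x_T$. Put $u=\rho^2-1/3\in(0,2/3)$. Then $\delta=P(u+1/P-2/3)\geq P(u+1/6)$. The equation $\varphi=0$ reads $\lambda F=2\rho\delta/u$, so
\[
0<\lambda x=\lambda G-\lambda F\leq2P\Big(1-\frac{\rho}{6u}\Big).
\]
Thus $6u>\rho$, which forces $\rho>2/3$. It follows that $u>1/9$ and $\lambda x<2P(u-1/9)/u$. Inserting these bounds in \eqref{eq:B}, multiplied by $\lambda=4P/\Lambda$, gives
\[
\Lambda<2P^2\,\frac{(u-\frac19)(\frac23-u)^2}{(u+\frac16)^2}
\leq\frac45\,\frac{y(2-y)^2}{(1+y)^2},\qquad u=\frac19+\frac{5y}{18},\quad 0<y<2.
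\]
On this interval,
\[
3(1+y)^2-4y(2-y)^2=3-10y+19y^2-4y^3\geq3-10y+11y^2>0.
\]
Hence $\Lambda<3/5<\Lambda_c$.

\emph{Case 3: $\rho<\rho_1$ at $x_T$ and $P>6/5$.} As a function of $s>0$, the quantity $\delta=1-P(1-\rho^2)$ is increasing, and it vanishes at the point $\hat s$ where $\cosh\hat s=2P-1$. Along the cycle $s>\hat s$. For such $s$,
\[
\der{}{s}\Big(s-\frac\delta\rho\Big)=\frac{\delta(1+\rho^2)}{2\rho^2}>0.
\]
By \eqref{eq:A}, at $x_T$ we therefore have $I=s-\lambda x\geq s-\delta/\rho>\hat s$.

We now work at the point of $(x_T,x_\varphi)$ where $s=s_1$. There $\delta=1-2P/3\in(0,1/5)$, so $\cosh\hat s=2-3\delta$, and
\[
\lambda x\rho_1<\rho_1(s_1-\hat s)=\int_0^\delta\frac{\mathrm dr}{\sqrt{(1-r)(1-3r)}}
\leq\int_0^\delta\frac{\mathrm dr}{(1-\frac43r)^2}=\frac{\delta}{1-\frac43\delta}.
\]
To justify the second inequality, put $h=4r/3\in[0,4/15]$. Then
\[
(1-r)(1-3r)-(1-h)^4=h\big(1-\tfrac{69}{16}h+4h^2-h^3\big).
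\]
The last factor decreases on $[0,4/15]$ and exceeds $0.1$ at $4/15$. At our point $\lambda\rho_1G=(1+\sqrt3)(1-\delta)$, so \eqref{eq:B} yields
\[
2F+\frac xG<\frac{1}{1-\frac43\delta}\Big[(1-\delta)^2+\frac{\delta}{(1+\sqrt3)(1-\delta)}\Big].
\]
For $\delta<1/5$ the bracket is at most $1-1.8\,\delta+0.46\,\delta<1-\frac43\delta$. This proves \eqref{eq:goal}.
\end{proof}

For the logistic function with $\alpha=1$, the conjecture thus holds for every $N$. The homotopy computed in \cite{te} ends at the sigmoid $1+\tanh s=2f(2s)$, whose threshold is $2(1+1/\sqrt3)N\approx3.15N$. The values of $\alpha$ displayed there are $0.3$, $0.8$ and $3$, so those continuations could not have reached an acceptable cycle.

\subsection{Large networks}

\begin{theorem}\label{thm:large}
Let $f$ be a sigmoid such that $f'''\leq0$ on $[s_0,s_1]$ for some $s_1>s_0$, and $\liminf_{s\to\infty}|f''|/f'^2>0$. There is a number $\Lambda_0$, depending only on $f$, such that for $N/\alpha\geq\Lambda_0$ neither model has an acceptable cycle for any $w>0$ and $I$.
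\end{theorem}

\begin{proof}
Put $\bar s=(s_0+s_1)/2$ and $R=f|f''|/f'^2$. By hypothesis $R$ has a positive lower bound on $[\bar s,\infty)$. Suppose that there is an acceptable cycle, and let $s_*$ be the input at $x_*$. By \eqref{eq:star2}, $x_*>\Lambda f(s_0)-1$, and for large $\Lambda$,
\[
R(s_*)=\frac{kG}{G'^2}(x_*)<\frac{x_*+1}{16\,(x_*-1/16)^2}.
\]
The right-hand side tends to zero as $\Lambda\to\infty$, uniformly in $w$ and $I$. Hence $s_0<s_*<\bar s$ for large $\Lambda$.

By Lemma~\ref{lem:lienard} the cycle reaches a point where $f'''>0$. Its projection therefore contains the point $x_1>x_*$ with input $s_1$. Since $\delta(x)>G'(x_*)-G'(x)$,
\[
0<F(x_1)=F(x_*)-\int_{x_*}^{x_1}\delta\dd x
<1-\Lambda\int_{\bar s}^{s_1}\big(f'(\bar s)-f'(s)\big)\dd s.
\]
The last integral is positive and depends only on $f$, so $\Lambda$ is bounded.
\end{proof}

The hypotheses hold for the positive sigmoids obtained by shifting $\tanh$, $\arctan$ or the error function. We show next that the conclusion does not extend to all sigmoids.

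\section{Oscillations at every network size}\label{sec:sharp}

\subsection{A local construction}

Fix one of the two models, the values of $N$ and $\alpha$, a sigmoid $f_0$ with inflection point $s_0$, a point $s>s_0$ and a number $d\in(0,1)$. Set
\begin{gather*}
G_0=\Lambda f_0(s),\qquad F_0=\min(1/4,\,G_0/2),\qquad x_0=G_0-F_0,\\
\lambda=\frac{1-d}{\Lambda f_0'(s)},\qquad I=s-\lambda x_0.
\end{gather*}
Any activation function with the same value and slope as $f_0$ at $s$ gives $F(x_0)=F_0$ and $\delta(x_0)=d$. It also gives $a(x_0)=a_0$, where $a_0=(1-d)x_0$ in the BCC model and $a_0=x_0+F_0/2$ in the Bressloff model. Put
\[
c_0=a_0/d,\qquad K=2F_0/c_0.
\]
If in addition $k(x_0)=K$, then $(x_0,c_0)$ is a fixed point. In that case $a'(x_0)$ equals $a_1=1-d-2F_0d/(1-d)$ in the BCC model and $a_1=1-d/2$ in the Bressloff model. When the trace vanishes, \eqref{eq:jac} shows that the determinant is
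\begin{equation}\label{eq:omega}
\Omega^2=\frac{2F_0d}{a_0}\,(a_1-2F_0)-4d^2.
\end{equation}
We call $d$ \emph{admissible} if this number is positive. All small $d$ are admissible, since $a_1\to1$ as $d\to0$.

\begin{proposition}\label{prop:local}
Let $d$ be admissible, $m\geq1$ and $\varepsilon>0$. Let $J$ be an open interval containing $s$, with compact closure in $(s_0,\infty)$. There is a sigmoid $f$, equal to $f_0$ outside $J$, with $\|f-f_0\|_{C^1}<\varepsilon$, for which the reduced model has at least $m$ stable acceptable cycles. These lie within $\varepsilon$ of $(x_0,c_0)$, and their periods are within $\varepsilon$ of $2\pi/\Omega$.
\end{proposition}

\begin{proof}
We use Bautin's method of perturbing a degenerate focus \cite{bautin}. Let $n=2m-1$ and $z=x-x_0$, and consider first the polynomial
\begin{equation}\label{eq:poly}
G=G_0+(1-d)z-\frac K2z^2+\sum_{j=0}^n\mu_jz^{2j+3}.
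\end{equation}
The trace at $(x_0,c_0)$ is $3(\mu_0c_0-d)$, and we choose $\mu_0=d/c_0$. Complete $z$ to linear coordinates in which the linearization is a rotation with frequency $\Omega$. Pass to polar coordinates, with $z=r\cos\theta$. Let $\Delta(r)=\sum_i\Delta_ir^i$ be the return map on $\theta=0$ minus the identity. It is analytic, $\Delta_1=0$, and its first nonzero coefficient, if any, has odd index \cite[Section 3.4]{perko}.

Let $j\geq1$. In either model, increasing $\mu_j$ by $h$ adds $h(2j+3)(j+1)c_0z^{2j+1}$ to $\der xt$. All other changes in the vector field have order at least $2j+2$ at the fixed point. The change in $\der r\theta$ is therefore
\[
\frac{h(2j+3)(j+1)c_0}{\Omega}\,r^{2j+1}\cos^{2j+1}\theta\,(\cos\theta+\kappa\sin\theta)+O(r^{2j+2}),
\]
where $\kappa$ depends only on the linear coordinates. Integration over a turn shows that $\Delta_1,\ldots,\Delta_{2j}$ are unchanged, and that $\Delta_{2j+1}$ changes by a positive multiple of $h$. We can thus choose $\mu_1,\ldots,\mu_n$ successively so that
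\[
\Delta_1=\cdots=\Delta_{2n}=0,\qquad\Delta_{2n+1}<0.
\]

By Lemma~\ref{lem:glue} in Appendix~\ref{app:glue}, there is a sigmoid that realizes \eqref{eq:poly} near $x_0$, equals $f_0$ outside $J$, and is arbitrarily $C^1$-close to $f_0$. Using a fixed cutoff function, we can realize all sufficiently small changes of the $\mu_j$ on a fixed neighborhood of $x_0$ while keeping these properties.

Choose a small $r_n>0$ such that $\Delta(r_n)<0$ and the corresponding turn projects into this neighborhood. Increase $\mu_{n-1}$ so slightly that $\Delta(r_n)$ stays negative. The first nonzero coefficient of $\Delta$ is now positive, so $\Delta(r_{n-1})>0$ for some $r_{n-1}<r_n$. Continue with alternating signs and successively smaller changes down to $\mu_0$, which controls the sign of $\Delta_1$ through the trace. We obtain $0<r_0<\cdots<r_n$ with $(-1)^j\Delta(r_j)>0$.

In each of the $m$ intervals $(r_{2i},r_{2i+1})$, the analytic function $\Delta$ has an isolated zero where it passes from positive to negative. Since the return map is increasing, this zero corresponds to a stable cycle. As $r_n$ and the perturbations tend to zero, the cycles shrink to $(x_0,c_0)$ and their periods tend to $2\pi/\Omega$.
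\end{proof}

\subsection{Optimality of the bounds}

\begin{theorem}\label{thm:sharp}
Let $f_0$ be a sigmoid, $\alpha>0$ and $\varepsilon>0$, and put $\nu_\infty=\sup f_0/\alpha$. There is a single sigmoid $f$, with $\|f-f_0\|_{C^1}\leq\varepsilon$, that has the following properties in both the BCC and the Bressloff model.

i) For all integers $N,m\geq1$, there are $w>0$ and $I$ for which \eqref{eq:model} has at least $m$ stable acceptable cycles.

ii) For every rational $q>16$, there are parameters $w_N>0$, $I_N$ and stable acceptable cycles $\Gamma_N$, with periods $T_N$, such that as $N\to\infty$ the cycles shrink to the point $(\nu_\infty,\,q\nu_\infty^2)$ and
\[
\frac{\alpha T_N}{N\nu_\infty}\longrightarrow\frac{4\pi q}{\sqrt{q-16}}.
\]

In particular the constants $16$ and $32\pi$ in Theorems~\ref{thm:general} and~\ref{thm:bounds} are optimal.
\end{theorem}

\begin{proof}
Enumerate the countably many quadruples consisting of a model, integers $N,m\geq1$ and a rational $q>16$. To the $j$-th quadruple assign the point $s=s_0+j$ and the interval $J=(s-1/3,s+1/3)$. Take $d=1/(qx_0)$ if this number lies in $(0,1)$ and is admissible, and any admissible $d$ otherwise. Apply Proposition~\ref{prop:local} with tolerance $\min(\varepsilon,1)$.

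The intervals are disjoint and locally finite, so the modifications together define a sigmoid $f$. Each family of cycles depends only on the values of $f$ in its own interval. This proves i).

Now fix the model, $q$ and $m=1$, and let $N\to\infty$. Then $j\to\infty$, so $x_0/N\to\nu_\infty$ and eventually $F_0=1/4$. For $d=1/(qx_0)$ we have $a_0/x_0\to1$ and $a_1\to1$. By \eqref{eq:omega},
\[
\frac{c_0}{x_0^2}\to q,\qquad x_0^2\,\Omega^2\to\frac1{4q}-\frac4{q^2}=\frac{q-16}{4q^2}>0.
\]
This $d$ is thus admissible for large $N$, and ii) follows on returning to the original variables.

Taking $q$ close to $16$ shows that the first constant of Theorem~\ref{thm:bounds} is optimal. For $q=32$ the limit in ii) is $32\pi$. The same cycles show that the constants of Theorem~\ref{thm:general} are optimal, since they can be taken so small that $a/x_0\to1$ and $a'\to1$ uniformly along them.
\end{proof}

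The weights $w_N$ in this construction tend to infinity. If the sigmoid is allowed to depend on $N$, Proposition~\ref{prop:local} can be applied at a fixed point $s$, and then $w$ and $I$ remain bounded.

\section{Discussion}

Positivity of the activation function does not prevent the one-population moment equations from oscillating, so the absence of cycles proved in \cite{te} for the infinite-size system does not extend to any finite $N$. It does extend to the region $0<C\leq16\nu^2$, which contains no acceptable cycle for any sigmoid and any $w>0$. The number $16$ cannot be increased.

The counterexamples are of two kinds. For the logistic function, the BCC cycles require $N/\alpha<0.634$, so that fewer than one neuron is active on average. The cycles of Theorem~\ref{thm:sharp} ii) occur in arbitrarily large networks with activity of order one, but they need a sigmoid of finely adjusted curvature. When $\nu_\infty<1/(q+1)$ and $N$ is large, their variance is below $\nu(1-\nu)$, so the elementary bound on the variance of a proportion does not rule them out. Both kinds should be regarded as artifacts of the closure. By Theorem~\ref{thm:bounds} they involve fluctuations several times larger than the mean, a regime in which a second-order truncation is not expected to be accurate.

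Our results do not cover the inhibitory Bressloff model, except through Theorem~\ref{thm:general}, or BCC orbits on which the cumulant $C$ becomes negative. For the logistic function we have determined exactly when acceptable cycles exist, but our condition for stable cycles is only sufficient.

\appendix

\section{Stability of the logistic cycles}\label{app:lyapunov}

We use the fixed points constructed in the proof of Theorem~\ref{thm:exist}, and assume $(2+4/\sqrt3)\Lambda<1$. By \eqref{eq:d0}, at $(s,d)=(s_1,0)$ the determinant is positive and the trace has a simple zero in $s$. For each small $d>0$, the eigenvalues therefore cross the imaginary axis transversally at a value $s(d)$ close to $s_1$. By the Hopf theorem \cite{kuznetsov} and continuity, it suffices to show that the first Lyapunov coefficient is negative at $(s_1,0)$.

For the Li\'enard equation \eqref{eq:lienard}, at a point where $\varphi=\gamma=0$ and $\gamma'>0$, this coefficient has the sign of $\varphi'\gamma''-\varphi''\gamma'$. An increasing change of variable multiplies this expression by a positive factor, so we may differentiate with respect to $x$.

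At the point considered, $x=\delta=k'=0$, $G'=1$ and $k=\lambda/\sqrt3$. Moreover
\[
2F=\Lambda(1+1/\sqrt3),\qquad \lambda F=f(s_1)/f'(s_1)=3+\sqrt3.
\]
From \eqref{eq:logistic} and $\der\rho s=(1-\rho^2)/2$, the first two derivatives of $k'/k$ are $-\lambda^2$ and $2\lambda^3/\sqrt3$. Hence
\begin{align*}
\varphi'&=3k-\lambda^2F=-3\lambda, & \varphi''&=2\lambda^3F/\sqrt3=2(1+\sqrt3)\lambda^2,\\
\gamma'&=1-2F, & \gamma''&=-2k=-2\lambda/\sqrt3.
\end{align*}
It follows that
\[
\varphi'\gamma''-\varphi''\gamma'=2\lambda^2\big(2(1+\sqrt3)F-1\big)
=2\lambda^2\Big(\big(2+\tfrac4{\sqrt3}\big)\Lambda-1\Big)<0.
\]
The bifurcation is supercritical. For fixed small $d>0$, the stable cycles it creates are acceptable as long as they are sufficiently small.

\section{Local modification of a sigmoid}\label{app:glue}

\begin{lemma}\label{lem:glue}
Let $f_0$, $s$ and $J$ be as in Proposition~\ref{prop:local}. Let $Q$ be smooth near $s$, with $Q(s)=f_0(s)$, $Q'(s)=f_0'(s)$ and $Q''(s)<0$. There are sigmoids arbitrarily $C^1$-close to $f_0$ that equal $Q$ near $s$ and $f_0$ outside $J$.
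\end{lemma}

\begin{proof}
Fix a smooth cutoff $\chi$, supported in $J$ and equal to $1$ on a neighborhood $U$ of $s$. For small $r$, let $\chi_r$ be a smooth cutoff with values in $[0,1]$, supported in $(s-r,s+r)\subset U$ and equal to $1$ near $s$. Define $u$ by
\[
u''=\chi_r\,(Q''-f_0''),\qquad u(s)=u'(s)=0,
\]
and put $f=f_0+\chi u$. Then $f=Q$ near $s$, and $u$ and $u'$ are $O(r)$ on $J$. On $(s-r,s+r)$, the function $f''$ is a convex combination of $f_0''$ and $Q''$, so it is negative. On the rest of $J$, $f''=f_0''+O(r)$. For small $r$, $f$ is therefore a sigmoid, and $\|f-f_0\|_{C^1}=O(r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bautin}
{\sc N.~N. Bautin}, {\em On the number of limit cycles which appear with the variation of coefficients from an equilibrium position of focus or center type}, Mat. Sbornik, 30 (1952), pp.~181--196.

\bibitem{bressloff}
{\sc P.~C. Bressloff}, {\em Stochastic neural field theory and the system-size expansion}, SIAM J. Appl. Math., 70 (2009), pp.~1488--1521.

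\bibitem{bcc}
{\sc M.~A. Buice, J.~D. Cowan and C.~C. Chow}, {\em Systematic fluctuation expansion for neural network activity equations}, Neural Computation, 22 (2010), pp.~377--426.

\bibitem{kuznetsov}
{\sc Y.~A. Kuznetsov}, {\em Elements of Applied Bifurcation Theory}, 2nd ed., Springer, 1998.

\bibitem{lambert}
{\sc M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel and P.~Rigollet}, {\em Variational inference via Wasserstein gradient flows}, Advances in Neural Information Processing Systems, 35 (2022).

\bibitem{pdd24}
{\sc V.~Painchaud, P.~Desrosiers and N.~Doyon}, {\em The determining role of covariances in large networks of stochastic neurons}, arXiv:2212.09705.

\bibitem{pdd22}
{\sc V.~Painchaud, N.~Doyon and P.~Desrosiers}, {\em Beyond Wilson--Cowan dynamics: oscillations and chaos without inhibition}, arXiv:2204.00583.

\bibitem{pg}
{\sc J.~P. Parker and D.~Goluskin}, {\em Computation of minimal periods for ordinary differential equations}, arXiv:2510.13650.

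\bibitem{perko}
{\sc L.~Perko}, {\em Differential Equations and Dynamical Systems}, 3rd ed., Springer, 2001.

\bibitem{ssg}
{\sc D.~Schnoerr, G.~Sanguinetti and R.~Grima}, {\em Validity conditions for moment closure approximations in stochastic chemical kinetics}, J. Chem. Phys., 141 (2014), 084103.

\bibitem{te}
{\sc J.~Touboul and G.~B. Ermentrout}, {\em Finite-size and correlation-induced effects in mean-field dynamics}, J. Comput. Neurosci., 31 (2011), pp.~453--484; arXiv:1008.2839.

\bibitem{wc}
{\sc H.~R. Wilson and J.~D. Cowan}, {\em Excitatory and inhibitory interactions in localized populations of model neurons}, Biophys. J., 12 (1972), pp.~1--24.

\bibitem{yorke}
{\sc J.~A. Yorke}, {\em Periods of periodic solutions and the Lipschitz constant}, Proc. Amer. Math. Soc., 22 (1969), pp.~509--512.

\end{thebibliography}
\end{document}
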